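# Higher-order approximate confidence sets under weak identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order corrections to score-based confidence limits are derived for models with nonsingular Fisher information. We show that accuracy of every order remains attainable when the parameter of interest is weakly identified. Consider random samples from a continuous analytic model in which the nuisance parameter is regular and consistently estimated once the parameter of interest is fixed. For any $k$ we construct a non-randomized quantile modified profile score with coverage error $O(n^{-k})$. The bound is uniform in the level and over compact parameter sets on which the efficient information may vanish, excluding only values of the parameter of interest at which it vanishes identically. The standardized critical value moves by $O(n^{-1/2}\log n)$. The logarithm is necessary in a class of models that includes a Fieller problem for exponential data: there, every correction of order $n^{-1/2}$ leaves a one-sided error of order $n^{-1/2}$. The construction also gives error $O(n^{-k})$ for identification-robust tests of analytic moment conditions with unknown data distribution, assuming bounded moments and a local lower bound on the density.

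## 1 Introduction

Confidence sets obtained from the normal approximation to the score have one-sided coverage error $O(n^{-1/2})$. Pinheiro, Ferrari and Medeiros (2018) proposed reducing this error by subtracting a Cornish–Fisher quantile from the profile score, with the cumulants evaluated at the constrained maximum likelihood estimate. Their quantile bias reduced (QBR) limits extend the median modification of Kenne Pagui, Salvan and Sartori (2017); see also Benussi et al. (2026). Other routes to higher accuracy are the modified likelihood root (Barndorff-Nielsen, 1986) and bootstrap iteration, which reaches any fixed order (Hall and Martin, 1988; Lee and Young, 2005). This theory concerns regular problems.

In many models the efficient information for the parameter of interest vanishes somewhere. This happens for ratios, for nonlinear regression with a small amplitude, and for regression with weak instruments. Wald and likelihood ratio statistics may then lose their usual limits (Rotnitzky et al., 2000), whereas score statistics often keep theirs. First-order results of this kind are given by Bottai (2003), Andrews and Mikusheva (2015) and Ekvall and Bottai (2022), and for boundary problems by Shedden and Ekvall (2026). For instrumental variables and moment conditions, see Moreira (2003), Kleibergen (2005) and Andrews and Guggenberger (2017).

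Much less is known beyond first order. Moreira, Porter and Suarez (2009) show that the bootstrap of the score test remains first-order valid with weak instruments. The closest work is Kleibergen (2011), who derives leading-order Edgeworth and bootstrap corrections for two-sided robust statistics. We know of no general method that gives an arbitrary order uniformly in the strength of identification. The obstacle is that the standardized cumulants of the score can jump where the efficient information vanishes. Near such points they cannot be estimated consistently.

This paper gives such a method, for independent and identically distributed continuous data and a nuisance parameter that is regular when the parameter of interest is fixed. It has four features. First, under the conditions of Section 2 the error is $O(n^{-k})$ for any prescribed $k$, with no lower bound on the efficient information. Second, the procedure is still a modified score equation, with no randomization or sample splitting. Third, the modification has size $n^{-1/2}\log n$, and in general no smaller order suffices. Fourth, the method extends to moment models with unknown distribution.

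Two facts drive the proofs. The joint density of the score statistic and the nuisance estimate can be expanded without differentiating the standardized score. The resulting error terms are Gaussian averages of discontinuous functions, and can be cancelled by deconvolution.

Section 2 states the result for parametric models. Section 3 determines how large the modification must be. Section 4 gives the general construction and treats moment models. Section 5 concludes. The proofs are in four appendices.

## 2 Scalar parameter of interest and nuisance parameters

Let $y_1,\dots,y_n$ be a random sample from a density $f(y;\theta)$. Here $\theta=(\psi,\lambda)$, $\psi$ is scalar, and $\lambda$ lies in a connected open set $\Lambda\subset\mathbb R^p$. We often omit $\psi$, and write $t$ for a generic nuisance value. Put $\varepsilon=n^{-1/2}$ and $u_\alpha=\Phi^{-1}(\alpha)$. The standard normal density is $\varphi$, the $N(0,V)$ density is $\varphi_V$, and $\|\cdot\|$ is the supremum norm. The positive constants $c,C$ may change from line to line.

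For one observation, let $s=\partial_\lambda\log f$, with components $s_a$ and derivatives $s_{ab}$. Let $i={\rm E}(ss^\top)$, with inverse $(i^{ab})$. The efficient score $\overline U(y;\theta)$ is the residual of $\partial_\psi\log f$ after regression on $s$. The efficient information is $\kappa(\theta)={\rm E}_\theta\overline U^2$. Where $\kappa>0$, the function $g=\overline U/\sqrt\kappa$ satisfies

$$
{\rm E}_t\,g(y;t)=0,\qquad {\rm E}_t\,(gs^\top)(y;t)=0,\qquad {\rm E}_t\,(gg^\top)(y;t)=I. \tag{1}
$$

Let $\hat\lambda=\hat\lambda_\psi$ be the constrained maximum likelihood estimate and $U_P(\psi)$ the profile score. The nuisance score vanishes at $\hat\lambda$, so the score statistic is

$$
Z=\frac{U_P(\psi)}{\{n\kappa(\psi,\hat\lambda)\}^{1/2}}=\varepsilon\sum_{j=1}^n g(y_j;\hat\lambda). \tag{2}
$$

Statistics are given arbitrary values where they are undefined.

Let $\Theta_0$ be a set of parameter values and let $\delta>0$. For $(\psi,\lambda)\in\Theta_0$, let $\mathcal B\subset\Lambda$ be the closed ball of radius $\delta$ about $\lambda$. We assume the following, with constants that are uniform over $\Theta_0$.

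**(A1)** The density is positive and infinitely differentiable in $t$, and $i(t)\ge cI$ on $\mathcal B$. For every $r$,
$$
\int\sup_{t\in\mathcal B}f(y;t)\,\Big\{1+\sup_{t\in\mathcal B}\max_{1\le|\sigma|\le r}|\partial_t^\sigma\log f(y;t)|\Big\}^r dy\le C_r .
$$

**(A2)** For every $\eta>0$ and $r$, with probability at least $1-C_{\eta,r}n^{-r}$, $\hat\lambda$ is a root of the nuisance score within distance $\eta$ of $\lambda$.

**(A3)** The function $g(y;t)$ is defined and continuous in $t$ on an open set $\Lambda_\psi\subset\Lambda$ of full measure. For $t\in\mathcal B\cap\Lambda_\psi$, $t'\in\mathcal B$ and every $r$, we have ${\rm E}_{t'}|g(y;t)|^r\le C_r$. There is a measure $\omega\le P_\lambda$ of mass at least $c$ such that, for all these $t$, the vector $W=(s,g)(\cdot\,;t)$ satisfies
$$
\Big|\int e^{\mathrm i\xi^\top W}d\omega\Big|\le C(1+|\xi|)^{-c}\qquad\text{for all }\xi. \tag{3}
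$$

No lower bound on $\kappa$ and no modulus of continuity for $g$ is required.

**Theorem 1.** *Assume (A1)–(A3) and fix $k$. For all large $n$ there is a non-random function $q_n(\alpha;\psi,t)$, increasing in $\alpha$, such that the modified profile score*
$$
\widetilde U_\alpha(\psi)=U_P(\psi)-\{n\kappa(\psi,\hat\lambda_\psi)\}^{1/2}\,q_n(\alpha;\psi,\hat\lambda_\psi)
$$
*satisfies*
$$
\sup_{\theta\in\Theta_0}\ \sup_{0<\alpha<1}\big|P_\theta\{\widetilde U_\alpha(\psi)\le0\}-\alpha\big|\le Cn^{-k}. \tag{4}
$$
*For $\alpha$ in a compact subset of $(0,1)$, $|q_n-u_\alpha|\le Cn^{-1/2}\log n$.*

This is a special case of Theorems 3 and 4 below. It follows that the confidence sets
$$
\{\psi:\ \widetilde U_{1-\alpha/2}(\psi)\le0<\widetilde U_{\alpha/2}(\psi)\}
$$
are nested and have coverage $1-\alpha+O(n^{-k})$ uniformly on $\Theta_0$.

Condition (A3) involves division by $\sqrt\kappa$, but it holds automatically in analytic models. Let $f$ be a positive Lebesgue density on a connected open set $\mathcal Y\subset\mathbb R^d$. Call the model *analytic* if each parameter value is the centre of a complex polydisc $D$ with two properties. First, $\log f$ extends to a function that is real analytic on $\mathcal Y\times D$ and holomorphic in $\theta$. Second,
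$$
\int\sup_D|f|\,\big(1+\sup_D|\partial_\theta\log f|\big)^r\,dy<\infty\qquad\text{for every }r .
$$

**Proposition 1.** *In an analytic model, take a compact parameter set on which $i$ is nonsingular. Remove the values of $\psi$ for which $\kappa(\psi,\cdot)$ is identically zero. The remaining set $\Theta_0$ satisfies (A1) and (A3).*

The proof is in Appendix D. At the removed values the score statistic is undefined for every sample.

**Remark 1.** If $\widetilde U_\alpha$ changes sign once, from positive to negative, then (4) is a coverage statement for its root. We work with sets because, near non-identification, valid confidence sets cannot in general be bounded intervals (Gleser and Hwang, 1987; Dufour, 1997).

**Remark 2.** The sets are equivariant under smooth increasing transformations of $\psi$ with nonzero derivative, since these change neither $g$ nor the submodels with $\psi$ fixed. The function $q_n$ does depend on $k$, on $\Theta_0$ and on the coordinates used for $\lambda$.

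**Example 1.** *A ratio of log means.* Each observation is a pair of independent exponential variables with means $e^\lambda$ and $e^{\psi\lambda}$. Let $v_1,v_2$ be these variables divided by their means, minus one. Then
$$
s=v_1+\psi v_2,\qquad i=1+\psi^2,\qquad \kappa=\frac{\lambda^2}{1+\psi^2},\qquad g={\rm sgn}(\lambda)\,\frac{v_2-\psi v_1}{(1+\psi^2)^{1/2}} .
$$
The ratio $\psi$ is unidentified at $\lambda=0$. The model is analytic, and (A2) holds because the log-likelihood is strictly concave in $\lambda$. Hence (4) holds on every compact set.

**Example 2.** *Nonlinear regression.* Consider a normal, Student-$t$ or beta regression with an analytic link and predictor $\lambda_1+\lambda_2e^{\psi x}$. Let a fixed finite design be replicated $n$ times, and treat each replicate as one observation. The model is analytic, and $\kappa=0$ when $\lambda_2=0$. Theorem 1 applies across this hyperplane, on compact sets where $i$ is nonsingular and (A2) holds, with the exclusion made in Proposition 1.

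## 3 The size of the modification

With summation over repeated indices $a,b$, define
$$
\gamma_{ab}(t)={\rm E}_t(g\,s_{ab}),\qquad \rho_1(t)=-\tfrac12 i^{ab}\,{\rm E}_t\{g(s_{ab}+s_as_b)\},\qquad \rho_3(t)={\rm E}_t\,g^3 .
$$
Fix $\alpha\in(0,1)$. Write $u=u_\alpha$, $\rho=\rho_1+\rho_3(u^2-1)/6$ and $(\gamma^{ab})=i^{-1}(\gamma_{ab})i^{-1}$. For each $\psi$, set these functions to zero outside $\Lambda_\psi$ and outside the union of the balls $\mathcal B$. They are then bounded. The standardized QBR critical value is $u+\varepsilon\rho(\hat\lambda)+O(\varepsilon^2)$.

Let $\beta$ be a Borel function with $\|\beta\|\le B$, where $B\ge1$. Appendix B shows that, under (A1)–(A3) and uniformly on $\Theta_0$,
$$
P_\theta\{Z\le u+\varepsilon\beta(\hat\lambda)\}=\alpha+\varepsilon\varphi(u)\,{\rm E}\Big[\beta(t)-\rho(t)-\tfrac12\gamma_{ab}(t)\{z_az_b-i^{ab}(t)\}\Big]+O(\varepsilon^2B^2), \tag{5}
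$$
where $t=\lambda+\varepsilon z$ and $z\sim N(0,i(\lambda)^{-1})$.

The coefficient $\gamma_{ab}$ is the component along $g$ of the statistical curvature (Efron, 1975) of the submodel with $\psi$ fixed. It enters because the variance of $\hat\lambda$ given $Z$ depends on $Z$, as in Efron and Hinkley (1978). When $\gamma_{ab}$ is smooth, its term in (5) averages out. When it jumps, the term survives.

To cancel this term, let $K$ be a real Schwartz function whose Fourier transform equals one on the unit ball. For $L\ge1$ define
$$
S_L\chi(t)=\int\chi(t+\varepsilon w/L)\,K(w)\,dw .
$$
This is the frequency cut-off familiar from density deconvolution (Stefanski and Carroll, 1990).

**Theorem 2.** *Assume (A1)–(A3).*

*(a) For $1\le L\le\log n$, the critical value*
$$
q(t)=u+\varepsilon\Big\{\rho(t)+\tfrac12\varepsilon^2\,\partial_a\partial_b\,S_L\gamma^{ab}(t)\Big\} \tag{6}
$$
*satisfies $\|q-u\|\le C\varepsilon L^2$. Uniformly on $\Theta_0$,*
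$$
|P_\theta\{Z\le q(\hat\lambda)\}-\alpha|\le C(\varepsilon e^{-cL^2}+\varepsilon^2L^4).
$$

*(b) Let $p=1$ and $\{\psi\}\times\mathcal N\subset\Theta_0$, where $\mathcal N$ is an open interval containing $\lambda_0$. Suppose that $\gamma_{11}(t)=\gamma_\pm+O(|t-\lambda_0|)$ for $\pm(t-\lambda_0)>0$, with $\gamma_+\neq\gamma_-$. Then there are $c,C$ such that the following holds for all large $n$ and $1\le B\le c\log n$. If a $[0,1]$-valued function $\phi$ of the sample equals $1\{Z\le u\}$ whenever $|Z-u|>Bn^{-1/2}$ and $\hat\lambda\in\mathcal N\cap\Lambda_\psi$, then*
$$
\sup_{\lambda\in\mathcal N}|{\rm E}_{\psi,\lambda}\,\phi-\alpha|\ge n^{-1/2}e^{-CB}.
$$

The proof is in Appendix C. In the setting of (b), the best error attainable with a correction of size $Bn^{-1/2}$ is therefore $n^{-1/2}e^{-\Theta(B)}$, for $B$ between a large constant and $c\log n$. Any gain of a power of $n$ requires $B$ to be at least of order $\log n$. By Theorem 1, that order is enough for every power.

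**Remark 3.** Part (b) allows corrections that depend on the whole sample or on external randomization. It covers the QBR critical value. It also covers the parametric bootstrap at $\hat\lambda_\psi$, whose critical value is $u+O(\varepsilon)$ by (5). In the setting of (b), neither improves the uniform order of the normal approximation.

**Example 1 (cont.).** Here $\gamma_{11}={\rm sgn}(\lambda)\,\psi(1-\psi)(1+\psi^2)^{-1/2}$, so part (b) applies whenever $\psi\ne0,1$. At $\lambda=h\{n(1+\psi^2)\}^{-1/2}$, formula (5) shows that the error of the QBR modified score is
$$
n^{-1/2}\,\varphi(u)\,h\varphi(h)\,\frac{\psi(1-\psi)}{(1+\psi^2)^{3/2}}+O(n^{-1}).
$$

## 4 General statistics and moment models

Let $\mathcal P$ be the class of distributions compatible with one value of the parameter of interest. Let $\lambda=(\lambda_a)$ be a finite or infinite sequence of real functionals on $\mathcal P$, with estimators $\hat\lambda_a$. Let $Z$ be a statistic in $\mathbb R^m$. Call a function of $\lambda$ *smooth* if it depends on finitely many coordinates and is bounded together with each of its derivatives.

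**(E)** There are smooth functions $V_{ab}$ such that the following holds for every $k\ge1$ and every finite $q$. If $\lambda$ has finite length $p$, only $q=p$ is required. The matrix $V=(V_{ab}(\lambda))_{a,b\le q}$ is uniformly positive definite on $\mathcal P$. With $z=\sqrt n(\hat\lambda_a-\lambda_a)_{a\le q}$, the law of $(z,Z)$ is within $C\varepsilon^k$ in total variation of the signed density
$$
\varphi_V(z)\,\varphi(x)\Big\{1+\sum_{j=1}^{k-1}\varepsilon^jP_j\Big\},
$$
uniformly on $\mathcal P$. Each $P_j$ is a finite sum of terms $F(\lambda)\chi(t)z^\nu x^\mu$, where $t=(\lambda_a+\varepsilon z_a)_{a\le q}$. The functions $F$ are smooth, the functions $\chi$ are bounded and Borel, and neither depends on $n$ or on the member of $\mathcal P$. In $P_1$, $|\nu|+|\mu|\le3$.

A *conditional normal $p$-value* is a statistic $\pi=\pi_n(Z,\hat\lambda_1,\dots,\hat\lambda_{q_0})$, where $\pi_n$ is a $[0,1]$-valued Borel function and $\pi_n(X,t)$ is uniform for every $t$ when $X\sim N(0,I_m)$. The number $q_0$ is fixed. The dependence on $t$ and $n$ is otherwise arbitrary.

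**Theorem 3.** *Assume (E) and fix $k$. For every conditional normal $p$-value and all large $n$ there is a Borel function $A_n(\alpha,t)$, depending on a fixed finite number of coordinates of $t$, with the following properties. For each $t$ it is an increasing bijection of $[0,1]$ in $\alpha$, and*
$$
\sup_{\alpha,t}|A_n(\alpha,t)-\alpha|\le C\,\frac{\log n}{\sqrt n},\qquad
\sup_{P\in\mathcal P}\,\sup_\alpha\big|P\{\pi\le A_n(\alpha,\hat\lambda)\}-\alpha\big|\le Cn^{-k}.
$$
*The constant $C$ and the threshold for $n$ depend only on $k,m,q_0$ and on the bounds, dimensions and degrees in (E).*

The proof is in Appendix A. By the first inequality, the corrected rejection region lies between the uncorrected regions at levels $\alpha\pm Cn^{-1/2}\log n$. The same comparison therefore holds for power against every alternative.

We now describe the moment models. Let $g=(g_1,\dots,g_m)^\top$ and a finite array $\dot g$ be real analytic functions on a connected open set $\mathcal Y\subset\mathbb R^d$, with $1,g_1,\dots,g_m$ linearly independent. In applications, $g$ is an estimating function at the hypothesized parameter value and $\dot g$ is its Jacobian. Fix constants $C_r$, $c$ and a ball in $\mathcal Y$. Let $\mathcal P$ consist of all laws on $\mathcal Y$ such that
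$$
{\rm E}g=0,\qquad {\rm E}(|g|+|\dot g|)^r\le C_r\ \text{ for all }r,\qquad P\ge c\times\text{Lebesgue measure on the ball}. \tag{7}
$$
There is no rank condition on ${\rm E}\dot g$.

Choose a basis $1,g_1,\dots,g_m,h_1,h_2,\dots$ of the algebra generated by $1$, $g$ and $\dot g$. Bars denote sample means, and $\hat\Sigma$ is the sample covariance matrix of $g$. Put
$$
Z=\sqrt n\,\hat\Sigma^{-1/2}\bar g,\qquad \hat{\rm E}h=\bar h-\widehat{\rm cov}(h,g)\hat\Sigma^{-1}\bar g,\qquad \lambda_a={\rm E}h_a,\qquad\hat\lambda_a=\hat{\rm E}h_a .
$$
Here $\hat{\rm E}h$ is the regression-adjusted mean studied by Brown and Newey (1998), and $\hat{\rm E}\dot g$ is the Jacobian estimate of Kleibergen (2005).

**Theorem 4.** *Condition (E) holds in the following two cases.*

*(a) Parametric models satisfying (A1)–(A3), with $Z=\varepsilon\sum_j g(y_j;\hat\lambda)$ for any $\mathbb R^m$-valued $g$ that satisfies (1). Here $\mathcal P=\{P_{\psi,\lambda}:(\psi,\lambda)\in\Theta_0\}$ for fixed $\psi$, and the bounds are uniform in $\psi$.*

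*(b) The moment models (7).*

The proof is in Appendix B. Theorem 1 follows from (a) and Theorem 3, with $\pi=\Phi(Z)$ and $q_n=\Phi^{-1}(A_n)$.

**Example 3.** *Weak instruments.* Let $y=\psi x+e$, with instruments $w\in\mathbb R^m$. Take $g=we$ and $\dot g=-wx$, and assume that the law of $(w,e,x)$ satisfies (7). The errors may be heteroskedastic, their distribution is unknown, and ${\rm E}(wx)$ may be zero.

Let $T_n(Z,\hat\lambda)$ be any statistic that uses a fixed finite set of coordinates of $\hat\lambda$ and for which $T_n(X,t)$ has a continuous law for each $t$. Its tail probability under that law is a conditional normal $p$-value. This includes the score and conditional likelihood ratio statistics of Kleibergen (2005) and Moreira (2003), provided that moments other than those in $Z$ are estimated by $\hat{\rm E}$. Where such a statistic is undefined, $|Z|^2$ can be used. Theorem 3 then gives confidence sets with coverage error $O(n^{-k})$, uniformly in $\psi$ and over (7), and hence uniformly in the strength of the instruments.

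## 5 Concluding remarks

Under the stated conditions, weak identification of the parameter of interest places no limit on the order of accuracy of a quantile modified score. It does change the form of the modification. Cumulants evaluated at the estimate are no longer enough. One must also use their values near the estimate, at resolution $(n\log n)^{-1/2}$, as in (6).

The results are asymptotic, and we have not studied small-sample performance. They do not cover discrete data, or nuisance parameters that remain weakly identified when $\psi$ is fixed. The lower bound is proved for one-sided errors with one nuisance parameter. The corresponding threshold for two-sided errors is left open.

## Appendix A: Proof of Theorem 3

Since $k$ is arbitrary, it suffices to obtain error $O(\varepsilon^k)$. Let $\xi$ be a centred Gaussian sequence with covariances $V_{ab}(\lambda)$. For a bounded Borel function $\chi$ of finitely many coordinates, define the following functions on $\mathcal P$:
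$$
I[\chi,\nu]={\rm E}\{\chi(\lambda+\varepsilon\xi)\,\xi^\nu\},\qquad I[\chi]=I[\chi,0].
$$
Suppose that $\chi$ and $\nu$ involve only the first $q$ coordinates, and define $S_L$ on $\mathbb R^q$. Then
$$
\|\varepsilon^{|\sigma|}\partial^\sigma S_L\chi\|\le CL^{|\sigma|}\|\chi\|,\qquad |I[\chi-S_L\chi,\nu]|\le Ce^{-cL^2}\|\chi\|. \tag{8}
$$
The first bound follows by differentiating $K$. For the second, put $G(z)=z^\nu\varphi_V(z)$ and $K_L=L^qK(L\,\cdot)$. The left side is at most $\|\chi\|\,\|G-G*K_L\|_1$. The Fourier transform of $G-G*K_L$ vanishes on the ball of radius $L$. It and its derivatives up to order $q$ are bounded by $Ce^{-c|\cdot|^2}$. The Cauchy–Schwarz inequality and Plancherel's theorem now bound the $L^1$ norm by $Ce^{-cL^2}$.

**Lemma A.** *Fix $q,\nu,k$ and a smooth $F$. There are an integer $q'$, not depending on $n$, and a linear map $T$ from bounded Borel functions on $\mathbb R^q$ to those on $\mathbb R^{q'}$, such that*
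$$
\|T\chi\|\le C(\log n)^{|\nu|/2}\|\chi\|,\qquad \sup_{\mathcal P}\big|F(\lambda)I[\chi,\nu]-I[T\chi]\big|\le C\varepsilon^k\|\chi\| .
$$

*Proof.* We prove the statement with $\varepsilon^k(\log n)^C$ in place of $\varepsilon^k$. Applying it with $k+1$ then removes the logarithm. We use induction on $k$, for all $q,\nu,F$ simultaneously. For $k=0$, take $T=0$.

Let $k\ge1$, and enlarge $q$ to cover $\nu$. Take $L=C_0\sqrt{\log n}$ with $C_0$ large. By (8), replacing $\chi$ by $S_L\chi$ costs $O(\varepsilon^k\|\chi\|)$. Apply the Gaussian identity ${\rm E}\{\xi_aG(\xi)\}=\sum_bV_{ab}\,{\rm E}\,\partial_bG(\xi)$ repeatedly. This gives
$$
F(\lambda)I[S_L\chi,\nu]=\sum_{|\sigma|\le|\nu|}F_\sigma(\lambda)\,I[\chi_\sigma],\qquad \chi_\sigma=\varepsilon^{|\sigma|}\partial^\sigma S_L\chi,
$$
with each $F_\sigma$ smooth and $\|\chi_\sigma\|\le CL^{|\nu|}\|\chi\|$. Taylor expansion of $F_\sigma(\lambda)$ about $\lambda+\varepsilon\xi$ gives
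$$
F_\sigma(\lambda)I[\chi_\sigma]=I[F_\sigma\chi_\sigma]+\sum_{0<|\tau|<k}\frac{(-\varepsilon)^{|\tau|}}{\tau!}\,I[\chi_\sigma\,\partial^\tau F_\sigma,\tau]+O(\varepsilon^k\|\chi_\sigma\|).
$$
The first term has the required form and norm. Each term of the sum carries a factor $\varepsilon$, so the induction hypothesis for $k-1$ puts it in the required form with the required error. These terms add only $O\{\varepsilon(\log n)^C\}$ to the norm of $T$. ∎

Fix an admissible $q\ge q_0$. Let $\langle x^\mu\rangle$ be $x^\mu$ truncated at $\pm(\log n)^{|\mu|}$. The truncation acts only on $|x|>\log n$, so it changes the density in (E) by $O(\varepsilon^k)$ in $L^1$. For Borel $A:\mathbb R^q\to[0,1]$, put
$$
N_\mu A(t)={\rm E}\big[\langle X^\mu\rangle\,1\{\pi_n(X,t)\le A(t)\}\big].
$$
Because $\pi_n(X,t)$ is uniform,
$$
N_0A=A,\qquad N_\mu0=0,\qquad\|N_\mu A\|\le C,\qquad\|N_\mu A-N_\mu A'\|\le(\log n)^{|\mu|}\|A-A'\| .
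$$
A term $\varepsilon^jF\chi z^\nu x^\mu$ in (E) contributes $\varepsilon^jF(\lambda)I[\chi N_\mu A,\nu]$ to $P\{\pi\le A(\hat\lambda)\}$. Let $R_qA$ be the sum over all terms of $\varepsilon^jT(\chi N_\mu A)$, with $T$ given by Lemma A. Then, uniformly in $A$ and $P$,
$$
P\{\pi\le A(\hat\lambda)\}=I[A+R_qA]+O(\varepsilon^k). \tag{9}
$$
Moreover $R_q0=0$. For large $n$, $R_q$ is Lipschitz in the supremum norm with constant $\varepsilon^{1/2}$.

Start from
$$
A^{(0)}=\alpha,\qquad e_0=R_q\alpha-\alpha R_q1 .
$$
Taking $A=1$ in (9) gives $I[R_q1]=O(\varepsilon^k)$. Hence the following holds for $r=0$:
$$
P\{\pi\le A^{(r)}(\hat\lambda)\}=\alpha+I[e_r]+O(\varepsilon^k). \tag{10}
$$
In $e_0$, the terms with $\mu=0$ cancel by linearity. The remaining terms with $j=1$ have $|\nu|\le2$. Lemma A therefore gives $\|e_0\|\le C\varepsilon\log n$.

Define recursively
$$
A^{(r+1)}=A^{(r)}-e_r,\qquad e_{r+1}=R_{q'}A^{(r+1)}-R_{q'}A^{(r)},
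$$
where the admissible $q'$ covers all coordinates used so far. It depends on $r$ but not on $n$.

We check by induction, for $r\le2k$ and $n$ large, that the recursion is well defined. Each $e_r$ vanishes at $\alpha=0$ and $\alpha=1$, and is Lipschitz in $\alpha$ with constant $3\varepsilon^{1/2}$, uniformly in $t$. Thus $A^{(r+1)}=\alpha-e_0-\dots-e_r$ fixes $0$ and $1$, and its difference quotients in $\alpha$ lie in $[1/2,3/2]$. In particular it takes values in $[0,1]$. The Lipschitz property of $R_{q'}$ then gives the same two properties for $e_{r+1}$.

Subtracting (9) for $A^{(r)}$ from (9) for $A^{(r+1)}$ shows that (10) passes from $r$ to $r+1$. Also $\|e_{r+1}\|\le\varepsilon^{1/2}\|e_r\|$. Therefore $A_n=A^{(2k)}$ has error $O(\varepsilon^k)$, and $\|A_n-\alpha\|\le2\|e_0\|$. ∎

## Appendix B: Proofs of Theorem 4 and (5)

### B.1 Two lemmas

Let $(W_j,H_j)$ be independent copies of a centred vector function $(W,H)$ of one observation, with $W\in\mathbb R^N$. Assume that all moments are bounded and that $W$ satisfies (3). Attach to each observation a Bernoulli mark with conditional success probability $(d\omega/dP)(y_j)$. Let $E_n$ be the event that each half of the sample contains at least $n_1$ marked observations, where $n_1$ is a large constant. Then $P(E_n^c)\le Ce^{-cn}$.

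**Lemma B1.** *Let $Q$ be a monomial and $\Sigma={\rm cov}(W)$. Then $\Sigma\ge cI$. For $n_1$ large, the signed measure*
$$
{\rm E}\Big[Q\big(\varepsilon\textstyle\sum H_j\big)1_{E_n};\ \varepsilon\sum W_j\in dw\Big]
$$
*has a continuous density $d_n$, and for every $k$,*
$$
\Big|d_n(w)-\varphi_\Sigma(w)\sum_{j<k}\varepsilon^jQ_j(w)\Big|\le C\varepsilon^k(1+|w|)^{-N-1}.
$$
*The $Q_j$ are the polynomials given by the formal Edgeworth series. Their coefficients are polynomials in $\Sigma^{-1}$ and the joint cumulants. The constants depend only on $k$, $Q$, the dimensions and the assumed bounds.*

*Proof.* Let $\varpi$ be the characteristic function of $W$. By (3), $|\varpi|\le1-c$ outside a fixed ball. The inequality $1-|\varpi(2\xi)|^2\le4\{1-|\varpi(\xi)|^2\}$ gives such a bound outside every ball about the origin. The inequality $1-|\varpi(\xi)|^2\le\xi^\top\Sigma\xi$ gives $\Sigma\ge cI$.

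By Fourier inversion, it suffices to bound in $L^1$ the derivatives of order at most $N+1$ of the difference of the Fourier transforms.

For $|\xi|\le c\sqrt n$, remove $1_{E_n}$ at an exponentially small cost. The transform is then a derivative at $\zeta=0$ of the joint characteristic function at $(\xi,\zeta)$. Each such derivative differs from that of the $k$-term Edgeworth series by at most $C\varepsilon^ke^{-c|\xi|^2}$. The constants depend only on moment bounds and a lower bound for the covariance (Bhattacharya and Ranga Rao, 1976, Section 9). To apply this result when the joint covariance is singular, add independent standard normal vectors to the $H_j$. That only multiplies the characteristic function by $e^{-|\zeta|^2/2}$.

For $|\xi|>c\sqrt n$, the Edgeworth terms are negligible. Expand the differentiated transform into at most $n^C$ monomials, each involving a bounded number of observations. Removing $1_{E_n}$ and using $|\varpi|\le1-c$ bounds it by $n^Ce^{-cn}$. Conditioning instead on the marks, and applying (3) to $n_1$ marked observations outside the monomial, bounds it by $n^C(1+\varepsilon|\xi|)^{-cn_1}$. For large $n_1$, the geometric mean of these two bounds has an exponentially small integral. ∎

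**Lemma B2.** *Let $W(y;\theta)$ be infinitely differentiable. Suppose that $W(\cdot\,;\theta_0)$ is real analytic on the connected open set $\mathcal Y$, and that its components and the constant $1$ are linearly independent. Let $\omega$ have a smooth density supported in a sufficiently small ball about any given $y_0\in\mathcal Y$. Then (3) holds uniformly for $\theta$ near $\theta_0$.*

*Proof.* For each unit vector $\xi$, the function $\xi^\top W(\cdot\,;\theta_0)$ is analytic and not constant. So it has a nonzero derivative of positive order at $y_0$. By compactness of the sphere, there are $r$, $c$ and a neighbourhood of $(y_0,\theta_0)$ with the following property. For every unit $\xi$, some $y$-derivative of $\xi^\top W$ of order between $1$ and $r$ has modulus at least $c$ throughout that neighbourhood. Van der Corput's estimate (Stein, 1993, Chapter VIII, Proposition 5) then gives (3) with exponent $1/r$. Its constant is uniform because the phases have bounded $C^{r+1}$ norms. ∎

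### B.2 Proof of Theorem 4(a)

We represent the density of an estimator through the density of its estimating function, following Skovgaard (1990) and Almudevar, Field and Robinson (2000). Fix $(\psi,\lambda)\in\Theta_0$ and put
$$
v(t)=\varepsilon\sum_j s(y_j;t),\qquad Z(t)=\varepsilon\sum_j g(y_j;t),\qquad J(t)=-n^{-1}\sum_j\partial_ts(y_j;t).
$$

*Step 1: localization.* Consider the vector formed by $s(y;\lambda)$, $\partial_\lambda s(y;\lambda)$ and the envelope over $\mathcal B$ of the third derivatives of $\log f$. Let $\Delta$ be its centred sample mean. Choose a small radius $\delta_1$, let $\mathcal B_1$ be the ball of that radius about $\lambda$, and then choose $\delta_2$ small. On $\Omega=\{|\Delta|\le\delta_2\}$, we have $J(t)\ge cI$ throughout $\mathcal B_1$, and $v$ has a zero in the interior of $\mathcal B_1$. Thus $v$ is injective on $\mathcal B_1$. By (A1) and (A2), outside an event of probability $O(n^{-r})$ for every $r$, $\Omega$ occurs and this zero is $\hat\lambda$.

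Let $\phi(t,x)$ be either continuous with compact support in $\Lambda_\psi\times\mathbb R^m$, or a bounded continuous function of $t$ alone. Assume $\|\phi\|\le1$. Let $\varrho_l$ be probability densities whose supports shrink to $0$. On $\Omega$, a change of variables shows that
$$
\int_{\mathcal B_1}\phi\{t,Z(t)\}\,\varrho_l\{v(t)\}\,n^{p/2}\det J(t)\,dt \tag{11}
$$
is bounded by one. As $l\to\infty$, it tends to the value of $\phi\{t,Z(t)\}$ at the zero of $v$.

*Step 2: removing $\Omega$.* Off $\Omega$, for every $r\ge p$,
$$
|\det J(t)|\le C_r|\Delta|^r\le C_r(|\Delta_1|^r+|\Delta_2|^r),
$$
where $\Delta_1,\Delta_2$ are the centred means of the two halves of the sample. Condition on the marks and on one half. On $E_n$, by (3), the other half gives $v(t)$ a conditional density bounded by $Cn^{p/2}$. Hence the expected modulus of (11) on $E_n\setminus\Omega$ is $O(n^{p-r/2})$, uniformly in $l$.

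*Step 3: the density.* For each $t$, apply Lemma B1 under $P_\lambda$ to the centred versions of $W=(s,g)(\cdot\,;t)$ and $H=\partial_ts(\cdot\,;t)$. The event $E_n$ does not depend on $t$, and $\det J(t)$ is a polynomial in $\varepsilon\sum H_j$. Let $d_{n,t}$ be the density with weight $\det J(t)$. Taking expectations of (11) on $E_n$ and letting $l\to\infty$ gives, for every $r$,
$$
{\rm E}_\lambda\phi(\hat\lambda,Z)=\int_{\mathcal B_1}\!\int\phi(t,x)\,n^{p/2}d_{n,t}(w)\,dx\,dt+O(n^{-r}),\qquad w=(0,x)-\sqrt n\,{\rm E}_\lambda(s,g)(y;t).
$$
The error is uniform in $\phi$. Functions of $t$ alone show that $P_\lambda(\hat\lambda\notin\Lambda_\psi)=O(n^{-r})$. The compactly supported functions then give the approximation in total variation. Replacing $d_{n,t}$ by its expansion with $k+p$ terms adds an error $O(\varepsilon^k)$.

*Step 4: expansion at fixed $t$.* Write $\lambda=t-\varepsilon z$. For fixed $t$, the moments of $(s,g,\partial_ts)(\cdot\,;t)$ under $P_\lambda$ have bounded derivatives of every order in $\lambda$. This follows from (A1), (A3) and the Cauchy–Schwarz inequality, because only the density is differentiated. By (1),
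$$
w=(i(t)z,\,x)+O(\varepsilon|z|^2),\qquad\Sigma={\rm diag}\{i(t),I\}+O(\varepsilon|z|).
$$
If $\delta_1$ is small, then $|w|\ge c(|z|+|x|)$. So the region $|z|+|x|>\log n$ is negligible.

On the remaining region, divide the expansion by $\varphi_{i(\lambda)^{-1}}(z)\varphi(x)$. Regard the ratio as a function of $\varepsilon$ with $(t,z,x)$ fixed. It equals one at $\varepsilon=0$. Its Taylor coefficients are polynomials in $(z,x)$ whose coefficients are bounded Borel functions of $t$. The Taylor remainder is at most $\varepsilon^k$ times a fixed polynomial in $|z|+|x|$, because the Gaussian exponent changes by only $O(\varepsilon\log^3n)$.

The first coefficient has degree at most three. It comes from the changes of mean and covariance, the third cumulants, the determinant, and the change from $i(t)$ to $i(\lambda)$. This proves (E), with $F=1$ and with $V$ equal to $i^{-1}$ times a smooth cut-off. All bounds are uniform in $\psi$. ∎

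### B.3 Proof of (5)

Let $m=1$, and choose linear coordinates in which $i(t)=I$. Put $\eta_{ab}={\rm E}_t(gs_as_b)$ and $\eta_a={\rm E}_t(g^2s_a)$. The terms of $P_1$ that involve $x$ are as follows.

- The mean of $Z(t)$ gives $\frac12(\gamma_{ab}+\eta_{ab})z_az_bx$.
- The change of covariance gives $-\eta_{ab}z_az_bx-\frac12\eta_az_a(x^2-1)$.
- The third cumulants give $\frac16\rho_3(x^3-3x)+\frac12\eta_az_a(x^2-1)+\frac12\eta_{ab}(z_az_b-\delta_{ab})x$.
- The determinant gives $-\gamma_{aa}x$.

Adding these and returning to the original coordinates,
$$
P_1=\rho_1x+\tfrac16\rho_3(x^3-3x)+\tfrac12\gamma_{ab}(z_az_b-i^{ab})x+P^0(t,z),
$$
where $P^0$ does not involve $x$. The total mass in (E) with $k=2$ is $1+O(\varepsilon^2)$, so ${\rm E}P^0=O(\varepsilon)$. Integration over $x\le u+\varepsilon\beta(t)$ now gives (5). ∎

### B.4 Proof of Theorem 4(b)

We use the change of variables of Bhattacharya and Ghosh (1978). Given $q$, choose $q'\ge q$ so that all products $g_jg_l$, and all $h_ag_j$ with $a\le q$, lie in the span of $1$ and $W=(g,h_1,\dots,h_{q'})$. By (7) and Lemma B2, Lemma B1 applies with $Q=1$. Hence $\sqrt n(\overline W-{\rm E}W)$ has an Edgeworth expansion in total variation, uniformly on $\mathcal P$.

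The vector
$$
\Gamma(\overline W)=(\varepsilon Z,\ \hat\lambda_1,\dots,\hat\lambda_q,\ \bar h_{q+1},\dots,\bar h_{q'})
$$
is a fixed function of $\overline W$. It is infinitely differentiable near the compact closure of the set of possible means $(0,\lambda_1,\dots,\lambda_{q'})$, and it fixes these points. Its Jacobian there is block triangular, with diagonal blocks $({\rm E}gg^\top)^{-1/2}$ and $I$. Thus $\Gamma$ is a diffeomorphism on a ball of fixed radius about each mean.

Discard the negligible region where the normalized sum exceeds $\log n$ in norm, change variables by $\Gamma$, and expand in $\varepsilon$. The result is a normal density times polynomials, the first of degree at most three. Integrating out the last $q'-q$ coordinates preserves this form and degree.

In the leading normal law, $Z$ is standard and independent of $z$. The matrix $V$ is the covariance of the residuals of the $h_a$ after regression on $1$ and $g$. Every moment that occurs is an affine function of finitely many $\lambda_a$. So all coefficients are infinitely differentiable near the compact closure of the range of those coordinates. Multiplying by cut-off functions gives (E), with $\chi=1$. ∎

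## Appendix C: Proof of Theorem 2

*Part (a).* The bound on $q-u$ follows from (8). With $i=i(t)$,
$$
\gamma_{ab}(t)(z_az_b-i^{ab})=\gamma^{ab}(t)\{(iz)_a(iz)_b-i_{ab}\}.
$$
Replacing $i(t)$ by $i(\lambda)$ inside the braces changes the expectation by $O(\varepsilon)$. The braces then equal $\partial_a\partial_b\varphi_V(z)/\varphi_V(z)$, with $V=i(\lambda)^{-1}$. By (8), replacing $\gamma^{ab}$ by $S_L\gamma^{ab}$ costs $O(e^{-cL^2})$. Two integrations by parts turn the expectation into ${\rm E}\{\varepsilon^2\partial_a\partial_bS_L\gamma^{ab}(t)\}$. Substitution in (5) proves (a).

*Part (b).* Rescale $\lambda$ so that $i(\lambda_0)=1$. Let $p_0$ be a smooth probability density with compact support in $(0,1)$. Define
$$
\vartheta(w)=\int\sin(xw)\,p_0(x)\,dx,\qquad M(h)=\int e^{L^2x^2}\sin(2Lxh)\,p_0(x)\,dx .
$$
Then $\vartheta$ is a Schwartz function with $\vartheta(0)=0$ and $\vartheta'(0)>0$, and $\|M\|\le e^{L^2}$. If $h$ and $w-h$ are independent standard normal variables, then $h$ given $w$ is $N(w/2,1/2)$. Therefore ${\rm E}\{M(h)\mid w\}=\vartheta(Lw)$, that is,
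$$
\Xi(w):=\int M(h)\varphi(h)\varphi(w-h)\,dh=\vartheta(Lw)\,\varphi_2(w).
$$

Take $L^2=C_1B$, with $C_1\ge1$ to be chosen. Take the constant $c$ in the statement so small that $e^{L^2}\le n^{1/8}$. Draw $h$ from the standard normal law restricted to $|h|\le\log n$, and draw the sample from $\lambda_0+\varepsilon h$. The effect of the restriction is smaller than any power of $n$. Let $\phi_0=1\{Z\le u\}$.

First apply (5) with $\beta=0$, and write $t=\lambda_0+\varepsilon w$. Replacing $i$ by $1$ and $\gamma_{11}$ by $\gamma_\pm$ costs $O(\varepsilon^2\log n)$. Since $(z^2-1)\varphi(z)=\varphi''(z)$,
$$
{\rm E}\{M(h)(\phi_0-\alpha)\}=-\varepsilon\varphi(u)\Big\{\int\rho(\lambda_0+\varepsilon w)\,\Xi(w)\,dw+\tfrac12\int\gamma_{{\rm sgn}(w)}\,\Xi''(w)\,dw\Big\}+o(\varepsilon).
$$
The first integral is $O(1/L)$. The second equals $-(\gamma_+-\gamma_-)L\vartheta'(0)\varphi_2(0)$. Hence, for some $c_1>0$,
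$$
|{\rm E}\{M(h)(\phi_0-\alpha)\}|\ge\varepsilon\,(c_1L-C/L)-o(\varepsilon). \tag{12}
$$

Next put $\hat w=\sqrt n(\hat\lambda-\lambda_0)$. By (A1), (A2) and (E), the following hold outside an event of probability $O(n^{-2})$: $\hat\lambda$ is a root of the nuisance score in $\mathcal N\cap\Lambda_\psi$; $|\hat w|\le\log n$; and $|J(t)-1|\le n^{-1/3}$ whenever $|t-\lambda_0|\le\varepsilon\log n$. Up to a constant, the log-likelihood of $h$ is then
$$
-\tfrac12(h-\hat w)^2+O(n^{-1/3}\log^2n)
$$
on the support of the prior. So the posterior law of $h$ is within $O(n^{-1/4})$ of $N(\hat w/2,1/2)$ in total variation, and
$$
{\rm E}\{M(h)\mid y_1,\dots,y_n\}=\vartheta(L\hat w)+O(n^{-1/8}).
$$
On the same event, $|\phi-\phi_0|\le1\{|Z-u|\le B\varepsilon\}$. Condition (E) with $k=2$ now gives
$$
|{\rm E}\{M(h)(\phi-\phi_0)\}|\le CB\varepsilon\int|\vartheta(Lw)|\,dw+o(\varepsilon)\le\frac{CB\varepsilon}{L}+o(\varepsilon). \tag{13}
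$$

The constants $c_1$ and $C$ in (12) and (13) do not depend on $C_1$. The remainders are uniform in $B$ and $\phi$. For $C_1$ large and then $n$ large, we obtain $|{\rm E}\{M(h)(\phi-\alpha)\}|\ge\varepsilon$. The left side is at most $e^{C_1B}\sup_{\lambda\in\mathcal N}|{\rm E}_\lambda\phi-\alpha|$. ∎

## Appendix D: Proof of Proposition 1

By compactness it suffices to work near one point $\theta_0$, shrinking its polydisc $D$ when needed. Cauchy's estimates give (A1). The envelope condition makes the information matrix holomorphic. Hence $\overline U(y;\cdot)$ and $\kappa$ are holomorphic. For each retained $\psi$, the zero set of $\kappa(\psi,\cdot)$ is closed and has measure zero. Let $\Lambda_\psi$ be its complement.

We factor the efficient score through a finitely generated ideal, a device familiar from singular learning theory (Watanabe, 2009). Let $\mathcal J$ be the ideal of holomorphic germs at $\theta_0$ generated by all the functions $\overline U(y;\cdot)$. If $\mathcal J=0$, no point near $\theta_0$ is retained. Otherwise, since the ring of germs is Noetherian, there is a minimal finite set of generators $c_l=\overline U(y^{(l)};\cdot)$, $l=1,\dots,N$.

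We use the division theorem with bounds (Gunning and Rossi, 1965, Section II.D). It gives a smaller polydisc $D'$ on which every bounded holomorphic function with germ in $\mathcal J$ can be written as $\sum c_lG_l$. The $G_l$ are holomorphic, and their suprema are at most a fixed multiple of the supremum of that function. Choose the representation of least $L^2(D')$ norm. This choice is a bounded linear map. Applying it to $\overline U(y;\cdot)$ gives
$$
\overline U(y;\theta)=\sum_{l=1}^Nc_l(\theta)\,G_l(y;\theta). \tag{14}
$$
By linearity and boundedness, $G$ is jointly analytic. On a smaller polydisc, $|G(y;\theta)|\le C\sup_D|\overline U(y;\cdot)|$.

Replace each $G_l$ by its residual after regression on $1$ and $s$ under $P_\theta$. This preserves analyticity and the existence of an envelope with all moments. It also preserves (14), because $\overline U$ is its own residual.

Setting $y=y^{(j)}$ in (14) gives
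$$
\sum_lc_l\,\{G_l(y^{(j)};\cdot)-\delta_{jl}\}=0 .
$$
If one of the braces were nonzero at $\theta_0$, it would be an invertible germ, and the corresponding generator would be redundant. Hence $G_l(y^{(j)};\theta_0)=\delta_{jl}$. The functions $G_l(\cdot\,;\theta_0)$ are therefore linearly independent. They are also orthogonal to $1$ and $s$, so the components of $(1,s,G)$ are linearly independent at $\theta_0$.

It follows that ${\rm E}_\theta(GG^\top)$ is uniformly positive definite for real $\theta$ near $\theta_0$. Thus $\kappa$ is comparable to $\sum c_l^2$. Wherever $\kappa>0$ we have $g=b(\theta)^\top G$, with $|b(\theta)|$ bounded above and away from zero. The envelope of $G$ gives the moment bounds in (A3).

Finally, $\xi^\top(s,g)=\tilde\xi^\top(s,G)$, where $|\tilde\xi|$ is comparable to $|\xi|$. Apply Lemma B2 to $(s,G)$, with $\omega$ a small enough multiple of a smooth bump that $\omega\le P_\theta$ near $\theta_0$. This gives (3). ∎
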